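# A stable Halpern-type algorithm with an identified limit for quasimonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a continuous quasimonotone operator in a real Hilbert space. We assume that some solution lies in the closure of the set of Tikhonov regularized solutions, which holds if the feasible set is bounded or a Minty solution exists. Exactly one such solution, $x^\dagger$, is nearest to the anchor. Given a modulus of continuity of the operator, we construct a Halpern-type algorithm that converges strongly to $x^\dagger$, even if all operator values and projections carry nonsummable errors with known bounds tending to zero. Neither weak continuity nor any condition on the zeros of the operator is needed. A restarted version covers locally Hölder operators with unknown constants. For normalized Lipschitz problems whose residual is at least $\mu$ on the regularization path away from its end, a fixed accuracy costs $O(\mu^{-3})$ evaluations and tolerates errors of order $\mu^2$. The first bound is optimal among deterministic methods up to one logarithm, and the second is optimal up to a constant.

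*Key words and phrases.* Variational inequality problem, quasimonotone mapping, Halpern method, strong convergence, stability, oracle complexity.

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal L:\mathcal E\to\mathcal E$. We consider the problem

$$\text{find } x^*\in\mathcal K \text{ with } \langle\mathcal L(x^*),y-x^*\rangle\ge0\quad\forall y\in\mathcal K.\tag{VIP}$$

Its solution set is denoted by $S$. The set $S_D$ of *Minty solutions* consists of the $x\in\mathcal K$ with $\langle\mathcal L(y),y-x\rangle\ge0$ for all $y\in\mathcal K$.

Fix an anchor $u\in\mathcal K$. Let $\mathcal R$ consist of $u$ and all regularized solutions, that is, all $q\in\mathcal K$ such that, for some $\lambda>0$,

$$\langle\mathcal L(q)+\lambda(q-u),y-q\rangle\ge0\quad\forall y\in\mathcal K.\tag{1.1}$$

We use the following conditions.

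- **(A1)** $\mathcal L$ is quasimonotone on $\mathcal K$: for $x,y\in\mathcal K$, $\langle\mathcal L(x),y-x\rangle>0$ implies $\langle\mathcal L(y),y-x\rangle\ge0$.
- **(A2)** $\mathcal L$ is norm continuous.
- **(A3)** $S\cap\overline{\mathcal R}\ne\emptyset$.

Under (A1) and (A2), condition (A3) holds if $\mathcal K$ is bounded or $S_D\neq\emptyset$. It implies that $S\cap\overline{\mathcal R}$ has a unique point $x^\dagger$ nearest to $u$. If $S=S_D\neq\emptyset$, as for solvable pseudomonotone problems, then $x^\dagger=P_S(u)$. These facts are proved in Section 2.

For monotone operators, anchoring in the manner of Browder [6] and Halpern [10] yields strong convergence to a solution that is specified in advance. Kraikaew and Saejung [13] proved this for the Halpern version of the subgradient extragradient method [8]. Regularization also recovers that solution from inexact data [2], and Tikhonov regularization has been extended to pseudomonotone problems [18].

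For quasimonotone operators, $S$ can be nonconvex and larger than $S_D$. Yotkaew, Rehman, Panyanak and Pakkaranang [22, Theorem 3.1] state that the Halpern subgradient extragradient method converges strongly if $S\ne\emptyset$ and $\mathcal L$ is quasimonotone, Lipschitz and sequentially weakly continuous. Their proof treats a point of $S$ as a Minty solution. Example 4.3 shows that solvability alone is not enough.

Other closely related results assume $S_D\ne\emptyset$.

- Liu and Yang [14] prove weak convergence for weakly continuous Lipschitz operators with finitely many non-Minty zeros.
- Alakoya, Mewomo and Shehu [1] prove strong convergence to the least-norm Minty solution when the operator has no zeros on $\mathcal K$ and satisfies a weak continuity condition.
- Wang, Liu and Yang [20] prove strong convergence under a separation condition on the zeros and a growth condition along the iterates.
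- In finite dimensions, the methods of Ye and He [21] and of Burachik and Díaz Millán [7] converge to an unspecified solution, and that of [3] finds an approximate solution in polynomial time.

Our aim is to identify the limit and make it stable without weak continuity, a Minty solution or restrictions on the zeros. Under (A1)–(A3), Theorem 3.1 gives strong convergence to the same point $x^\dagger$ for all errors with known bounds tending to zero, provided a modulus of continuity is known. Theorem 3.3 dispenses with the modulus for locally Hölder operators that can be evaluated to any requested accuracy. For Lipschitz operators, Theorems 3.2 and 3.4 determine the deterministic cost of locating $x^\dagger$ up to a logarithm. In exchange, we project onto intersections of $\mathcal K$ with balls, which requires a scalar search for the Halpern weight.

Several ingredients are classical. The inner step is Tseng's [19]. Constraining to a ball is Ivanov's regularization [12], and following solutions over growing sets goes back to Eaves [9]. Inequality (2.3) is of Haugazeau's type [11], and our test on the error level is a discrepancy principle in the spirit of Morozov [15]. The lower bound combines a resisting oracle [16] with isometric dilations [17].

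Section 2 collects auxiliary facts. Section 3 presents the two algorithms, their analysis and the lower bound. Section 4 gives examples that delimit the results.

## 2. Preliminaries

In this section (A1) and (A2) are in force. We write $B(x,R)$ for the closed ball, $\mathcal K_R=\mathcal K\cap B(u,R)$, and

$$r(x)=\|x-P_{\mathcal K}(x-\mathcal L(x))\|.$$

The residual $r$ vanishes exactly on $S$. Since $P_{\mathcal K}$ and $I-P_{\mathcal K}$ are nonexpansive,

$$|r(x)-r(y)|\le\|x-y\|+\|\mathcal L(x)-\mathcal L(y)\|.\tag{2.1}$$

The first lemma is the sum rule for normal cones. It applies because $u\in\mathcal K$ is interior to $B(u,R)$.

**Lemma 2.1** ([5, Chapter 16]). *Let $R>0$, $y\in\mathcal K_R$ and $\langle g,x-y\rangle\ge0$ for all $x\in\mathcal K_R$. Then there is $\theta\ge0$, equal to zero unless $\|y-u\|=R$, such that $\langle g+\theta(y-u),x-y\rangle\ge0$ for all $x\in\mathcal K$.*

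In particular, projection onto $\mathcal K_R$ is a projected Halpern step:

$$P_{\mathcal K_R}(v)=P_{\mathcal K}(\gamma u+(1-\gamma)v),\qquad\gamma=\theta/(1+\theta).\tag{2.2}$$

One may take $\gamma=0$ if $P_{\mathcal K}(v)\in\mathcal K_R$. Otherwise, any $\gamma\in(0,1)$ that puts the right side at distance $R$ from $u$ works. Hence $k$ bisection steps with exact $P_{\mathcal K}$ give (2.2) with error at most $2^{-k}\|v-u\|$, without evaluating $\mathcal L$.

**Lemma 2.2** (Aussel and Hadjisavvas [4]). *The variational inequality of a continuous quasimonotone operator on a nonempty bounded closed convex subset of $\mathcal E$ has a solution.*

**Lemma 2.3.** (i) *If $q\in\mathcal R$, $R=\|q-u\|$ and $y\in\mathcal K_R$, then $\langle\mathcal L(q),y-q\rangle\ge0$ and $\langle\mathcal L(y),y-q\rangle\ge0$.*

(ii) *For all $p,q\in\overline{\mathcal R}$,*

$$\|p-q\|^2\le\big|\,\|q-u\|^2-\|p-u\|^2\big|.\tag{2.3}$$

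*Proof.* (i) Let $y\ne q$. Then $q\neq u$, and (1.1) gives

$$\langle\mathcal L(q),y-q\rangle\ge\lambda\langle u-q,y-q\rangle\ge\tfrac\lambda2\|y-q\|^2>0.$$

Now apply (A1).

(ii) By continuity and symmetry, it suffices to treat $p,q\in\mathcal R$ with $0<\|p-u\|\le\|q-u\|$. If $\lambda$ is a multiplier of $p$, then (i) gives $\lambda\langle p-u,q-p\rangle\ge\langle\mathcal L(p),p-q\rangle\ge0$. Expanding $\|(q-p)+(p-u)\|^2$ proves (2.3). ∎

Thus each sphere centred at $u$ contains at most one point of $\overline{\mathcal R}$. Let $R_*\in[0,\infty]$ be the supremum of the $R\ge0$ such that every such sphere of radius $t\in[0,R)$ contains a point $q(t)\in\mathcal R\setminus S$. By (2.3), the *regularization path* $q:[0,R_*)\to\mathcal K$ is continuous.

**Lemma 2.4.** *Condition (A3) holds if and only if $R_*<\infty$. In that case $q$ extends continuously to $[0,R_*]$, and $x^\dagger:=q(R_*)$ is the unique point of $S\cap\overline{\mathcal R}$ nearest to $u$. Moreover, $R_*\le\|w-u\|$ for every $w\in S_D$.*

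*Proof.* If $u\in S$, then $R_*=0$ and $x^\dagger=u$. Assume $u\notin S$.

We first show that the path can be continued from any $p\in\mathcal R\setminus S$. Put $R=\|p-u\|$. If $p\ne u$, then $\langle\mathcal L(p),u-p\rangle\ge\lambda R^2>0$. Choose $\eta>0$ such that $B(p,\eta)$ misses $S$ and, if $p\ne u$, such that $\langle\mathcal L(\cdot),u-p\rangle>0$ on this ball. For $R<t<\sqrt{R^2+\eta^2}$, Lemma 2.2 gives a solution $q$ of the variational inequality on $\mathcal K_t\cap B(p,\eta)$.

We claim that $\langle p-u,q-p\rangle\ge0$. Otherwise $p\neq u$, and (1.1) gives $\langle\mathcal L(p),q-p\rangle>0$. For $w=p+h(u-p)$ with small $h>0$, we then have $\langle\mathcal L(w),q-w\rangle>0$. By (A1),

$$\langle\mathcal L(q),q-p\rangle\ge h\langle\mathcal L(q),u-p\rangle>0,$$

contrary to the choice of $q$.

The claim gives $\|q-p\|^2\le t^2-R^2<\eta^2$. By convexity, $q$ therefore solves the variational inequality on all of $\mathcal K_t$. Since $q\notin S$, the multiplier in Lemma 2.1 is positive. Thus $q\in\mathcal R\setminus S$ and $\|q-u\|=t$. In particular, $R_*>0$.

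Suppose $R_*<\infty$. By (2.3), $q(t)$ has a limit $x^\dagger$ as $t\uparrow R_*$. The multipliers of $q(t)$ are at most $\|\mathcal L(q(t))\|/t$. Passing to a subsequential limit in (1.1) gives $x^\dagger\in S\cup\mathcal R$. If $x^\dagger\notin S$, continuation contradicts the definition of $R_*$. So $x^\dagger\in S$. The only other points of $\overline{\mathcal R}$ in $B(u,R_*)$ are the nonsolutions $q(t)$, $t<R_*$.

If $R_*=\infty$, then $\overline{\mathcal R}$ consists of the points $q(t)$, and (A3) fails.

Finally, for $w\in S_D$ and $p\in\mathcal R\setminus\{u\}$ we have $\lambda\langle p-u,w-p\rangle\ge\langle\mathcal L(p),p-w\rangle\ge0$. Hence $\|p-u\|\le\|w-u\|$. ∎

This proves the assertions made after (A3). It also gives a way to recognize $x^\dagger$. If a continuous arc starts at $u$ and runs in $\mathcal R\setminus S$ until it ends at a point of $S$, then that point is $x^\dagger$ and the arc contains the path. Indeed, the arc meets every smaller sphere centred at $u$.

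## 3. Main results

A *gauge* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(s)\le s/50$. Let $\mathcal N$ be the union of the balls $B(q(t),5\sup\varphi)$, $t<R_*$, where a ball of infinite radius is $\mathcal E$. The gauge is *admissible* if, for all $s>0$ and $x,y\in\mathcal N$,

$$\|x-y\|\le10\varphi(s)\ \Longrightarrow\ \|\mathcal L(x)-\mathcal L(y)\|\le s/10.\tag{3.1}$$

Any modulus of uniform continuity of $\mathcal L$ provides an admissible gauge.

If $\mathcal L$ is $L$-Lipschitz, dividing it by $2L$ changes none of $S$, $\mathcal R$ and $x^\dagger$. By *Lipschitz mode* we mean that $\mathcal L$ is $\frac12$-Lipschitz, $\varphi(s)=s/50$, and the step size below is $\rho=1$.

In iteration $n$, every operator value and every projection may have an arbitrary error of norm at most $\delta_n$. Computed values are marked by a tilde. We have not optimized the constants.

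---

**Algorithm 1** (Halpern-type method with monotone radii)

**Step 0.** Take a gauge $\varphi$ and error bounds $\delta_n\ge0$. Put $x_1=u$, $R_1=0$ and $n=1$.

**Step 1.** Compute $s=\|x_n-\tilde P_{\mathcal K}(x_n-\tilde{\mathcal L}(x_n))\|$. If $s>0$, put

$$\eta=\varphi(s),\quad\zeta=\min\{\varphi(s/4),\eta/4\},\quad R=\sqrt{R_n^2+\eta^2},\quad D=R+s,$$

$$\rho=\frac{\zeta^2}{sD}\quad(\rho=1\text{ in Lipschitz mode}),\qquad\sigma=\frac{\rho s\zeta^2}{40\eta D}.$$

**Step 2.** If $s=0$ or $\delta_n>\varphi(\sigma)$, put $x_{n+1}=x_n$ and $R_{n+1}=R_n$, and go to Step 4. Otherwise call the iteration *active*.

**Step 3.** Put $w_0=x_n$ and $m=\lceil4\eta/\sigma\rceil$. For $i=0,\dots,m-1$, compute

$$y_i=\tilde P_{\mathcal K_R}(w_i-\rho\tilde{\mathcal L}(w_i)),\qquad w_{i+1}=y_i-\rho(\tilde{\mathcal L}(y_i)-\tilde{\mathcal L}(w_i)).$$

Put $x_{n+1}=w_m$ and $R_{n+1}=R$.

**Step 4.** Increase $n$ by one and return to Step 1.

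---

The method stores a fixed number of vectors. We always have $|s-r(x_n)|\le2\delta_n$. In an active iteration,

$$\rho\le1,\qquad\sigma\le\zeta/160,\qquad\delta_n\le\sigma/50,\qquad2\delta_n\le\min\{\eta,s/100\}.\tag{3.2}$$

Consequently, if $u\in S$, no iteration is active and $x_n=u=x^\dagger$. Otherwise, the next lemma shows that the iterates follow the path and never pass its end.

**Lemma 3.5.** *Assume (A1) and (A2), let $\varphi$ be admissible, and let $u\notin S$. Then, for every $n$,*

$$R_n<R_*,\qquad r(x_n)>0,\qquad\|x_n-q(R_n)\|\le\varphi(r(x_n)/2).\tag{3.3}$$

*Moreover, $\|x_n-u\|\ge\frac34R_n$, and*

$$\tfrac12r(q(R_n))\le r(x_n)\le2r(q(R_n)),\qquad\|x_n-q(R_n)\|\le\tfrac1{50}r(q(R_n)).\tag{3.4}$$

*Proof.* Relation (3.3) holds for $n=1$, and inactive iterations change nothing. Suppose that it holds at an active iteration $n$, and put $p=q(R_n)$.

*The new radius is below $R_*$.* Since $r(x_n)\le2s$, we have $\|x_n-p\|\le\eta$. On $\Omega=B(p,5\eta)\subset\mathcal N$, any two values of $\mathcal L$ differ by at most $s/10$. By (2.1) and (3.2),

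$$r(x)\ge s-\tfrac s{100}-6\eta-\tfrac s{10}\ge\tfrac34s\qquad(x\in\Omega).\tag{3.5}$$

If $R_*\le R$, then (2.3) would put the solution $x^\dagger$ in $B(p,\eta)$, contradicting (3.5). Hence $R<R_*$. The point $q=q(R)$ satisfies $\|q-p\|\le\eta$ and $\|w_0-q\|\le2\eta$.

*One exact inner step.* Suppose that $w=w_i$ satisfies $e_i:=\|w-q\|\le2\eta$. Put

$$y=P_{\mathcal K_R}(w-\rho\mathcal L(w)),\quad z=y-\rho(\mathcal L(y)-\mathcal L(w)),\quad a=\|w-y\|,\quad b=\|z-y\|.$$

By Lemma 2.3(i), $q=P_{\mathcal K_R}(q-\rho\mathcal L(q))$. In either mode, $\rho\|\mathcal L(w)-\mathcal L(q)\|\le\eta$. Thus $\|y-q\|\le3\eta$. It follows that $w,y\in B(p,4\eta)$ and $b\le\rho s/10$.

Lemma 2.1 gives $\theta\ge0$, zero unless $\|y-u\|=R$, with

$$\langle\rho\mathcal L(y)-(w-z)+\theta(y-u),x-y\rangle\ge0\qquad(x\in\mathcal K).\tag{3.6}$$

Take $x=q$. Lemma 2.3(i) and $\|q-u\|=R$ yield $2\langle w-z,y-q\rangle\ge\theta\|y-q\|^2$. Expanding the squares gives

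$$\|z-q\|^2\le e_i^2-\Gamma,\qquad\Gamma:=a^2-b^2+\theta\|y-q\|^2.\tag{3.7}$$

Inequality (3.6) also says that

$$y=P_{\mathcal K}\big(y-\mathcal L(y)+\rho^{-1}(w-z-\theta(y-u))\big).$$

Hence $\rho r(y)\le a+b+\theta R$, and (3.5) gives $a+\theta R\ge\frac{13}{20}\rho s$. Therefore

$$a\ge\frac{\rho s}4\qquad\text{or}\qquad\theta\ge\theta_0:=\frac{2\rho s}{5D}.\tag{3.8}$$

Put $g=\rho s\zeta^2/D=40\sigma\eta$, so that $g\le\zeta^2$. We claim that

$$\Gamma\ge-g/100\ \text{ always},\qquad\Gamma\ge g/20\ \text{ if }e_i\ge\zeta/2.\tag{3.9}$$

If $\theta\ge\theta_0$ and $e_i\ge\zeta/2$, then $e_i\le a+\|y-q\|$ and $\theta_0\le2/5$ imply

$$a^2+\theta\|y-q\|^2\ge\frac{\theta_0}{1+\theta_0}e_i^2\ge\frac g{14}.$$

In Lipschitz mode, $a\le5\eta=s/10$, so the second alternative of (3.8) holds. Also $b\le a/2$. Thus $\Gamma\ge0$, and $\Gamma\ge3g/56$ when $e_i\ge\zeta/2$.

In the general mode, $g=(\rho s)^2$, so $b^2\le g/100$. For $e_i\ge\zeta/2$, the two alternatives give $\Gamma\ge g/16-g/100$ and $\Gamma\ge g/14-g/100$, respectively. This proves (3.9).

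*The effect of the errors.* We have $\|y_i-y\|\le2\delta_n\le\min\{\eta,2\varphi(\sigma)\}$. So $y_i\in\Omega$, and (3.1) gives $\|\mathcal L(y_i)-\mathcal L(y)\|\le\sigma/10$. Consequently,

$$\|w_{i+1}-z\|\le4\delta_n+\sigma/10\le\sigma/5.$$

If $e_i\ge\zeta/2$, then $\|z-q\|\le2\eta$, and

$$e_{i+1}^2\le e_i^2-2\sigma\eta+\tfrac45\sigma\eta+\tfrac1{25}\sigma^2\le e_i^2-\sigma\eta.$$

If $e_i<\zeta/2$, then $e_{i+1}\le\zeta\sqrt{0.26}+\sigma/5\le\zeta$. By induction,

$$e_i^2\le\max\{4\eta^2-i\sigma\eta,\ \zeta^2\}.$$

Thus the assumption $e_i\le2\eta$ persists, and $\|x_{n+1}-q\|\le\zeta$.

By (3.5), $r(x_{n+1})\ge3s/4$. Hence $\zeta\le\varphi(s/4)\le\varphi(r(x_{n+1})/2)$, which proves (3.3) at $n+1$. Since $\zeta\le R/4$, we also have $\|x_{n+1}-u\|\ge\frac34R$.

Finally, (3.3), (3.1) and (2.1) give $\|x_n-q(R_n)\|\le r(x_n)/100$ and $|r(x_n)-r(q(R_n))|\le0.06\,r(x_n)$. These imply (3.4). ∎

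**Theorem 3.1.** *Assume (A1) and (A2), and run Algorithm 1 with an admissible gauge.*

(i) *If (A3) holds and $\liminf\delta_n=0$, then $x_n\to x^\dagger$ strongly.*

(ii) *If (A3) holds, then $\{x_n\}$ converges strongly for arbitrary error bounds. For each $\tau>0$ there is $d>0$, independent of the errors and their bounds, such that $\liminf\delta_n<d$ implies $\|\lim x_n-x^\dagger\|\le\tau$.*

(iii) *If (A3) fails and $\liminf\delta_n=0$, then $\|x_n\|\to\infty$.*

*Proof.* We may assume $u\notin S$. Fix $\bar t<R_*$. The function $r\circ q$ is continuous and positive on $[0,\bar t]$. By (3.4), there are $c_1,c_2>0$, independent of the run, with $c_1\le r(x_n)\le c_2$ whenever $R_n\le\bar t$. For such $n$ we note two facts.

- An active iteration has $s\ge c_1/2$, so it increases $R_n^2$ by at least $\varphi(c_1/2)^2$.
- If $\delta_n\le c_1/4$, then $s\in[c_1/2,2c_2]$, so $\varphi(\sigma)$ has a positive lower bound. Hence there is $d(\bar t)>0$ such that $\delta_n<d(\bar t)$ makes the iteration active.

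Therefore

$$\liminf\delta_n<d(\bar t)\quad\Longrightarrow\quad R_n>\bar t\ \text{ for all large }n.\tag{3.10}$$

Assume (A3), and let $R_\infty=\lim R_n$. If $R_\infty<R_*$, the first fact shows that $\{x_n\}$ is eventually constant. If $R_\infty=R_*$, then $q(R_n)\to x^\dagger$, and (3.4) gives $x_n\to x^\dagger$.

Given $\tau$, choose $\bar t<R_*$ such that $\|q(t)-x^\dagger\|+r(q(t))\le\tau$ on $[\bar t,R_*]$. Then (3.10) and (3.4) prove (ii) with $d=d(\bar t)$. Part (i) follows from (ii).

In case (iii), $R_*=\infty$, and (3.10) gives $R_n\to\infty$. Now use $\|x_n-u\|\ge\frac34R_n$. ∎

For Lipschitz operators the conclusion is quantitative. For $0<\tau\le R_*<\infty$, define

$$\mu(\tau)=\min\{r(q(t)):0\le t\le\sqrt{R_*^2-\tau^2}\}>0.$$

**Theorem 3.2.** *Assume (A1)–(A3) and use Lipschitz mode. Let $0<\tau\le R_*$ and $\mu=\mu(\tau)$, and suppose that $\delta_n\le10^{-9}\mu^2/R_*$ for all $n$. After at most $C(R_*/\mu)^3$ operator evaluations and projections onto $\mathcal K$ or the sets $\mathcal K_R$, all iterates satisfy $\|x_n-x^\dagger\|\le2\tau$. The constant $C$ is absolute.*

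*Proof.* By (2.1), $r(q(t))\le\frac32\|q(t)-x^\dagger\|\le\frac32R_*$. In particular, $\mu\le\frac32R_*$.

Suppose $R_n^2\le R_*^2-\tau^2$. Then (3.4) gives $\mu/4\le s\le4R_*$, and so $D\le6R_*$. In Lipschitz mode,

$$\eta=\frac s{50},\qquad\varphi(\sigma)=\frac{s^2}{1.6\cdot10^6D}\ge\frac{10^{-9}\mu^2}{R_*},\qquad m=\Big\lceil\frac{2560D}s\Big\rceil.$$

The iteration is therefore active. It costs $O(R_*/\mu)$ operations and increases $R_n^2$ by at least $(\mu/200)^2$. There are at most $1+(200R_*/\mu)^2$ such iterations.

Afterwards, $\|q(R_n)-x^\dagger\|\le\tau$ by (2.3). Then (3.4) gives $\|x_n-x^\dagger\|\le\tau+3\tau/100$. ∎

The second method needs no constants of the operator. It requests increasingly accurate values and restarts from the anchor.

---

**Algorithm 2** (Halpern-type method with restarts)

For $j=1,2,\dots$, perform the following steps.

**Step 1.** Start Algorithm 1 at $u$ in the general mode, with $\varphi_j(s)=\min\{s,1\}^j/(50j)$ and $\delta_n=1/n$.

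**Step 2.** Stop this run at the first $n$ for which $s+2\delta_n\le1/j$ or $R_n\ge j$. Put $v_j=x_n$.

---

**Theorem 3.3.** *Assume (A1) and (A3), and let $\mathcal L$ be locally Hölder continuous. Suppose that all but finitely many of the values computed by Algorithm 2 satisfy their error bounds. Then every run terminates, and $v_j\to x^\dagger$ strongly.*

*Proof.* Suppose run $j$ never stops. Then $R_n<j$, and $s>1/(2j)$ for large $n$. Hence only finitely many iterations are active. So $x_n$ and $R_n$ are eventually constant, and $s$ tends to a positive limit. Thus $\varphi_j(\sigma)$ is bounded away from zero for large $n$. Since $\delta_n\to0$, a further iteration is active, which is a contradiction.

The set $q([0,R_*])$ is compact. Hence there are $H>0$ and $\alpha,h\in(0,1]$ such that $\|\mathcal L(x)-\mathcal L(y)\|\le H\|x-y\|^\alpha$ whenever $x$ is within $h$ of this set and $\|x-y\|\le h$. For large $j$ we have $10\sup\varphi_j\le h$ and

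$$H(10\varphi_j(s))^\alpha=H(5j)^{-\alpha}\min\{s,1\}^{j\alpha}\le s/10\qquad(s>0).$$

So, for all large $j$, the gauge $\varphi_j$ is admissible, the error bounds hold throughout run $j$, and $j>R_*$.

For such $j$, if $u\in S$ then $v_j=u$. Otherwise, Lemma 3.5 shows that the run stops at a radius $t_j<R_*$ with $r(v_j)\le1/j$. By (3.4), $r(q(t_j))\to0$ and $\|v_j-q(t_j)\|\to0$. Since $r\circ q$ is continuous and positive on $[0,R_*)$, we get $t_j\to R_*$. Hence $v_j\to x^\dagger$. ∎

**Remark 3.1.** Theorem 3.3 also covers random noise. Suppose that projections meet their error bounds and that fresh independent unbiased samples of $\mathcal L(x)$ are available, with variance at most an unknown constant $V$. When the $k$-th operator value is requested with accuracy $\delta$, average $\lceil k^2/\delta^2\rceil$ samples. By Chebyshev's inequality, this request fails with probability at most $V/k^2$. The Borel–Cantelli lemma then gives $v_j\to x^\dagger$ almost surely.

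We now show that the exponent $3$ in Theorem 3.2 cannot be lowered. Let $\mathcal C(\mu)$ be the class of problems in $\ell^2$ with $u=0$ such that $\mathcal L$ is $\frac12$-Lipschitz and satisfies (A1), $1\le R_*\le3$, and $\mu(1/5)\ge\mu$. On this class, Algorithm 1 locates $x^\dagger$ within $2/5$ using $O(\mu^{-3})$ evaluations.

We construct a path with about $\mu^{-2}/\log(1/\mu)$ small excursions. Locating their tips costs about $\mu^{-1}$ evaluations per tip, and any tip may hide a zero of the operator.

Write $\ell^2=\mathbb R\oplus\mathcal H$. For small $\varepsilon>0$, put

$$\Lambda=\log\frac1\varepsilon,\quad\alpha=\frac1\Lambda,\quad\omega=1-\varepsilon,\quad\kappa=2\omega\varepsilon^{-1-\alpha}\le\frac6\varepsilon,\quad T=\Big\lfloor\frac1{4\Lambda\varepsilon^2}\Big\rfloor,$$

$$\mathcal K=[0,3]\times\{v\in\mathcal H:\|v\|\le\varepsilon\}.$$

Fix orthonormal vectors $b_1,\dots,b_T\in\mathcal H$. Fix also $T$ nonoverlapping intervals in $[1,2]$, each of length $4\Lambda\varepsilon^2$, with midpoints $t_j$. Let $\beta:\mathbb R\to\mathcal H$ vanish outside their interiors, equal $\frac\varepsilon4b_j$ at $t_j$, and be affine on each half of each interval. Then $\|\beta\|\le\varepsilon/4$, and $\beta$ is $(8\Lambda\varepsilon)^{-1}$-Lipschitz.

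For a linear isometry $U:\mathcal H\to\mathcal H$, not necessarily onto, define

$$M=I+\kappa(I-U^*)^\alpha(I-U),\qquad|v|_M^2=\langle Mv,v\rangle.$$

The power is defined by the binomial series, whose coefficients have absolute sum $2$. In particular, $\|M\|\le25/\varepsilon$. We shall see that $|\cdot|_M$ is a norm. Put

$$\chi(v)=\frac{\varepsilon}{\max\{\varepsilon,|v|_M\}},\quad N(t,v)=Mv-\chi(v)\beta(t),\quad G(t,v)=\big(-\max\{1,t\},\,N(t,v)\big).$$

**Lemma 3.6.** *For all sufficiently small $\varepsilon$ and every isometry $U$, the following hold.*

(i) *On $\mathcal K$, the operator $G$ is quasimonotone, bounded by $30$ and $(30/\varepsilon)$-Lipschitz.*

(ii) *The second component of $p(t)=(t,(M+I)^{-1}\beta(t))$ has norm at most $\varepsilon/4$. Also, $G(p(t))=-(1,0)$ on $[0,1]$ and $G(p(t))=-p(t)$ on $[1,3]$.*

*Proof.* Complexify $\mathcal H$ and extend $U$ to a unitary operator $W$ on a larger space [17]. For $v,d\in\mathcal H$, we have $\langle Mv,d\rangle=\langle a(W)v,d\rangle$, where

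$$a(\xi)=1+\kappa(1-\bar\xi)^\alpha(1-\xi),\qquad|\xi|=1.$$

The last product has argument at most $(1-\alpha)\pi/2$ in absolute value. Since $\sin(\alpha\pi/2)\ge\alpha$, it follows that $\operatorname{Re}a\ge\max\{1,\alpha|a|\}$. The spectral theorem and the Cauchy–Schwarz inequality give

$$\|v\|\le|v|_M,\qquad|\langle Mv,d\rangle|\le\Lambda|v|_M|d|_M.\tag{3.11}$$

Thus $|\cdot|_M$ is a Hilbert norm, $M+I$ is invertible, and $\chi$ is $\varepsilon^{-1}$-Lipschitz in $|\cdot|_M$. The bounds in (i) follow from $\|M\|\le25/\varepsilon$, the inequality $|v|_M\le5\varepsilon^{-1/2}\|v\|$ and the bounds on $\beta$.

Suppose that quasimonotonicity fails at $(t,v),(t',v')\in\mathcal K$. Put $\Delta=t'-t$ and $d=v'-v$, and let $N,N'$ be the corresponding values of $N$. Then

$$\max\{1,t\}\Delta<\langle N,d\rangle,\qquad\langle N',d\rangle<\max\{1,t'\}\Delta.\tag{3.12}$$

Let $\nu=\max\{\varepsilon,|v|_M,|v'|_M\}\le5\sqrt\varepsilon$. Use the first inequality if $\Delta\ge0$ and the second if $\Delta<0$. Together with (3.11), this gives $|\Delta|\le2\Lambda\nu|d|_M$. Adding the inequalities in (3.12), we obtain for small $\varepsilon$

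$$\langle N'-N,d\rangle<\Delta^2\le100\Lambda^2\varepsilon|d|_M^2\le\tfrac12|d|_M^2.$$

On the other hand, $\min\{\chi(v),\chi(v')\}=\varepsilon/\nu$. Hence

$$\|\chi(v')\beta(t')-\chi(v)\beta(t)\|\le\frac{|d|_M}4+\frac\varepsilon\nu\cdot\frac{|\Delta|}{8\Lambda\varepsilon}\le\frac{|d|_M}2.$$

Therefore $\langle N'-N,d\rangle\ge\frac12|d|_M^2$, a contradiction.

For (ii), let $v=(M+I)^{-1}\beta(t)$. Then $|v|_M^2\le\langle\beta(t),v\rangle\le\frac\varepsilon4|v|_M$. Thus $\|v\|\le|v|_M\le\varepsilon/4$, so $\chi(v)=1$ and $N(t,v)=-v$. For $t\le1$ we have $v=0$. ∎

The next lemma shows that the $T$ tips cannot be found together at a lower cost.

**Lemma 3.7.** *Let $\varepsilon$ be sufficiently small. Suppose a deterministic procedure asks for $Mv$ at $n\le T/(6\varepsilon)$ adaptively chosen vectors $v$. Then there are an isometry $U$ and an index $j$ such that $(M+I)^{-1}b_j$ has distance at least $1/32$ from the span of the resulting queries.*

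*Proof.* We maintain a finite-dimensional space $V\subset\mathcal H$ and a linear contraction $Y:V\to V$, which will become $U^*|_V$. Initially, $V=\operatorname{span}\{b_j\}$ and $Y=\omega I$. On a query $v$, we make two extensions.

1. If $v\notin V$, adjoin the normalized component $h$ of $v$ orthogonal to $V$, and put $Yh=0$.
2. Let $Q=I-YY^*\ge0$. If $\langle Qv,v\rangle>0$, adjoin a unit vector $h\perp V$ and put $Yh=g:=Qv/\sqrt{\langle Qv,v\rangle}$.

By the Cauchy–Schwarz inequality, $g\otimes g\le Q$, so $Y$ remains a contraction. After the extensions, $\|Y^*v\|=\|v\|$.

Every isometry $U$ with $U^*|_V=Y$ satisfies $P_VUv=Y^*v$. Equality of norms then forces $Uv=Y^*v$. Hence we may answer

$$Mv=v+\kappa(I-Y)^\alpha(v-Y^*v),$$

and this answer remains valid under all later extensions.

After the last query, identify $\mathcal H$ with $V\oplus V\oplus\cdots$, the first summand being $V$ itself. Set

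$$U(v_0,v_1,\dots)=(Y^*v_0,\ (I-YY^*)^{1/2}v_0,\ v_1,\dots).$$

This is an isometry with $U^*|_V=Y$.

Let $h_1,\dots,h_k$, with $k\le2n$, be the adjoined vectors in order. The operator

$$\Psi=(U-\omega I)(I-\omega U)^{-1}=-\omega I+(1-\omega^2)\sum_{l\ge1}\omega^{l-1}U^l$$

is an isometry, because $\|(U-\omega I)v\|=\|(I-\omega U)v\|$ for all $v$. Since $U^*b_j=\omega b_j$, we have $\Psi^*b_j=0$.

For $l\ge1$, the vector $U^{*l}h_i$ lies in the span of the $b_j$ and $h_1,\dots,h_{i-1}$. Hence $\langle\Psi^*h_i,h_i\rangle=-\omega$. Bessel's inequality gives $\sum_j\langle b_j,\Psi^*h_i\rangle^2\le1-\omega^2$. Summing over $i$, we get

$$\sum_{j=1}^T\|P_V\Psi b_j\|^2\le2n(1-\omega^2)\le4n\varepsilon\le\tfrac23T.$$

Thus $\operatorname{dist}(\Psi b_j,V)\ge1/2$ for some $j$.

Let $\psi(\xi)=2\xi-\kappa(1-\xi)^{1+\alpha}$. The choice of $\kappa$ gives $\psi(\omega)=0$. So $\psi(\xi)=(\xi-\omega)\psi_1(\xi)$, where $\psi_1$ has absolutely summable Taylor coefficients. Using $U^*U=I$, we obtain

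$$M+I=\psi(U^*)U=\psi_1(U^*)(I-\omega U).$$

Since $\psi_1(U^*)b_j=\psi'(\omega)b_j$,

$$(M+I)^{-1}b_j=\frac{(I-\omega U)^{-1}b_j}{\psi'(\omega)}=\frac{b_j+\omega\Psi b_j}{(1-\omega^2)\psi'(\omega)}.$$

Here $\varepsilon\psi'(\omega)=2+2\omega\alpha\le4$, so the last denominator is at most $8$. As $\omega\ge1/2$, this vector has distance at least $1/32$ from $V$, which contains all the queries. ∎

**Theorem 3.4.** *There are absolute constants $c,\mu_0>0$ with the following property. Let $0<\mu<\mu_0$. Suppose a deterministic method knows $\mathcal K$ and $\mu$, and uses at most*

$$\frac{c\,\mu^{-3}}{\log(1/\mu)}$$

*exact values of $\mathcal L$. Then its output has distance at least $1/2$ from $x^\dagger$ for some problem in $\mathcal C(\mu)$.*

*Proof.* Put $\varepsilon=12800\mu$. Choose $c$ and $\mu_0$ so that the two lemmas apply and the number of evaluations is at most $T/(6\varepsilon)$.

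Let $\mathcal L_0=\mu\,G\circ P_{\mathcal K}$. Each value of $\mathcal L_0$ is determined by one product $Mv$, where $v$ is the second component of the projected query. Apply Lemma 3.7 to the run of the method on $\mathcal L_0$. With the resulting $U$ and $j$, put

$$z=p(t_j),\qquad f(x)=\min\{\mu,\|x-z\|/100\},\qquad\mathcal L_1=(fG)\circ P_{\mathcal K}.$$

Every projected query has distance at least $\varepsilon/128=100\mu$ from $z$. The method therefore receives the same answers, and returns the same point, for $\mathcal L_0$ and $\mathcal L_1$.

Multiplication by a nonnegative function preserves quasimonotonicity. By Lemma 3.6(i), both operators satisfy (A1) and have Lipschitz constant at most $30/100+30\mu/\varepsilon<1/2$.

By Lemma 3.6(ii), the arc $p$ runs in $\mathcal R\setminus S$ until it reaches the solution $(3,0)$ for $\mathcal L_0$, or the zero $z$ for $\mathcal L_1$. These are thus the two points $x^\dagger$. They are at least $1$ apart, and $1\le R_*\le3$ in both cases.

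It remains to check the residual. A path point $x$ with $\|x\|^2\le R_*^2-1/25$ satisfies $\|x\|\le R_*-1/150$. For small $\mu$, it follows in either problem that $\mathcal L_i(x)=\mu G(x)$ and $x-\mu G(x)\in\mathcal K$. Hence $r(x)=\mu\|G(x)\|\ge\mu$.

Both problems belong to $\mathcal C(\mu)$, and the common output is at least $1/2$ away from one of the two points $x^\dagger$. ∎

## 4. Illustrations

The following examples are worked out exactly.

**Example 4.1 (the error level $\mu^2$ is optimal).** Let $\mathcal K=B(0,2)\subset\mathbb R^2$, $u=0$ and $0<\varepsilon\le1/50$. Put

$$a_0=(1,0),\qquad a_1=(\sqrt{1-\varepsilon^2},\varepsilon),\qquad\mathcal L_i(x)=-\tfrac12\min\{\varepsilon,\|x-a_0\|\}\,a_i.$$

Both operators are quasimonotone and $\frac12$-Lipschitz, and their paths are $q(t)=ta_i$. The first path ends at $a_0$. The second stays at distance at least $\varepsilon$ from $a_0$ and ends at $2a_1$.

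After embedding in $\ell^2$, both problems lie in $\mathcal C(\mu)$ with $\mu=\varepsilon/2$. However, $\sup\|\mathcal L_0-\mathcal L_1\|\le\varepsilon^2=4\mu^2$. With errors of this size the data for the two problems can coincide, so no number of evaluations guarantees accuracy $2/5$.

The example also shows that $x^\dagger$ need be neither a Minty solution (for $\mathcal L_0$) nor a point of $S$ nearest to $u$ (for $\mathcal L_1$).

**Example 4.2 (some information on continuity is necessary).** Let $\mathcal K=[0,1]$, $u=0$ and $\mathcal L=-f$, with $f\ge0$ continuous. Then $x^\dagger$ is the first zero of $f$ in $\mathcal K$, or $1$ if there is none. Suppose that a deterministic method, using finitely many values per output, converges to $x^\dagger$ for every such $f$.

Start with $f_0=1$ and $I_0=[0,\frac12]$. Suppose that $f_k>0$ equals $2^{-k}$ on a nondegenerate closed interval $I_k$. Run the method on $f_k$ until an output with index $n_k>n_{k-1}$ exceeds $3/4$. Choose a subinterval of $I_k$ containing no query made so far. Lower $f_k$ there continuously, by at most $2^{-k-1}$, to obtain a function $f_{k+1}$ equal to $2^{-k-1}$ on a smaller interval $I_{k+1}$.

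The uniform limit of the $f_k$ has a zero in $[0,\frac12]$. Yet all its outputs with indices $n_k$ exceed $3/4$. Thus continuity alone cannot replace the gauge in Theorem 3.1 or the Hölder condition in Theorem 3.3.

**Example 4.3 (solvability cannot replace (A3)).** Let $\mathcal K=\mathbb R$, $\mathcal L(x)=|x|$ and $x_1=-1$. All the hypotheses of [22, Theorem 3.1] hold, and $S=\{0\}$. For $x_n<0$, the algorithm of that paper gives

$$x_{n+1}=-\gamma_n+(1-\gamma_n)(1+\rho_n+\rho_n^2)x_n.$$

Hence $x_n\le-1$ for all $n$.

In a nonseparable space, no deterministic method based on operator values succeeds under those hypotheses. Take $\mathcal K=\mathcal E$ and answer every query with a fixed unit vector $a$. Choose a unit vector $e$ orthogonal to the countably many queries and outputs. The operator $\min\{1,|\langle x,e\rangle-1|\}\,a$ satisfies the hypotheses and gives the same answers. Every output has distance $1$ from its solution set.

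**Example 4.4 ((A3) does not require a Minty solution).** Let $\mathcal K$ be the unit disc in $\mathbb C=\mathbb R^2$, and let $a_j=e^{2\pi ij/3}$, with indices modulo $3$. Put

$$g_j=(i-\tfrac14)a_j,\qquad\mathcal L(x)=\sum_j\max\{0,\tfrac1{10}-|x-a_j|\}\,g_j.$$

Within each of the three supports, the direction of $\mathcal L$ is constant. For $x$ in support $j$ and $y$ in support $j-1$,

$$\langle g_j,y-x\rangle\le\tfrac38-\tfrac{\sqrt3}2+\tfrac15|g_j|<0.$$

So $\langle\mathcal L(x),y-x\rangle$ and $\langle\mathcal L(y),x-y\rangle$ are never both positive, which is (A1). Condition (A3) holds because $\mathcal K$ is bounded. However, $\sum_j\langle\mathcal L(a_j),a_j-w\rangle=-3/40$ for every $w$, so $S_D=\emptyset$.

## Conclusion

Under (A1)–(A3), the end point $x^\dagger$ of the regularization path plays the role that $P_S(u)$ plays in Halpern's method for monotone problems. Given a modulus of continuity, or local Hölder continuity, it can be approximated in norm from inexact data with known vanishing error bounds. On the Lipschitz class $\mathcal C(\mu)$, Algorithm 1 has the optimal order of error tolerance and, up to one logarithm, the optimal number of evaluations among deterministic methods. We leave open whether the logarithm can be removed and whether the lower bound extends to randomized methods.
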